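# Bounding Bilevel Mixed Integer Programs by Polynomially Many MIPs: A Lagrangian Dichotomy for Closed Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposition methods for bilevel mixed integer programming (MIP) solve a sequence of single-level MIPs. We ask how good a bound polynomially many such solves can guarantee. We consider optimistic problems with rational data, bounded variables, no upper-level constraints on lower-level variables, and the leader's objective scaled to $[0,1]$. Let $L$ be the Lagrangian bound of the enhanced single-level reformulation of Zeng and An.

We first give a randomized column-and-constraint generation algorithm that, with high probability, certifies a lower bound of at least $L-\epsilon$. Its expected number of MIP calls is polynomial in the input size and $1/\epsilon$, and it needs no tolerance on the follower's optimality. We then turn every instance with a duality gap into a $\Sigma_2^p$-hard approximation problem with arbitrarily nearly the same gap.

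Call a class of instances *closed* if it allows averaging independent copies and adding constraints on the follower's integer variables. On every closed class, $L$ gives the exact threshold for approximating the optimal value with a MIP solver, unless the polynomial hierarchy collapses. For closed classes with pure integer followers, a single cut attains this threshold. We also obtain a rounding algorithm with the optimal guarantee for separable interdiction, and the threshold curve for pricing with capped prices and total quantity.

**Key words:** bilevel optimization, mixed integer programming, Lagrangian bound, column-and-constraint generation, hardness of approximation

## 1 Introduction

In a bilevel program a leader fixes a decision, and a follower answers with an optimal solution of its own problem. We study the optimistic mixed integer linear model

$$\textbf{BiMIP}:\quad \Theta^*=\inf\ f_0+fx+gy+hz \tag{1}$$

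$$\text{s.t.}\quad Ax\le b,\quad x\in\mathbb R_+^{m_c}\times\mathbb Z_+^{m_d}, \tag{2}$$

$$(y,z)\in\arg\max\{wy+vz:\ Py+Nz\le R-Kx,\ y\in\mathbb R^{n_c}_+,\ z\in\mathbb Z_+^{n_d}\}, \tag{3}$$

with rational data and bounded variables. Errors are measured after the leader's objective has been scaled to $[0,1]$.

Zeng and An [28] rewrite BiMIP as a single-level problem with one block of optimality conditions for each value of $z$. Their column-and-constraint generation method adds these blocks one at a time. It can need exponentially many iterations, yet their experiments averaged between 2.2 and 3.5 on the groups with mixed followers. With pure integer followers the averages reached 67.1, and gaps remained at the time limit.

Since BiMIP is $\Sigma_2^p$-hard, a short sequence of MIPs is not expected to solve every instance exactly. This leaves open what a short sequence can *guarantee*, and whether a different use of the solver could guarantee more. We answer both questions with one quantity: the bound $L$ obtained by requiring the value constraints of the enhanced reformulation of [28] to hold only on average.

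On the algorithmic side, polynomially many blocks always certify $L-\epsilon$, and a randomized algorithm finds them with polynomially many MIP calls (Theorem 4). The follower is exactly optimal, its objective may have any scale, and the infimum need not be attained.

On the complexity side, every gap between $L$ and $\Theta^*$ becomes a $\Sigma_2^p$-hardness gap (Theorem 8). The reduction only averages copies of the instance and adds constraints on the follower's integer variables. Every class closed under these two operations therefore has a sharp threshold (Theorem 9). Below it, polynomially many blocks suffice. Above it, exponentially many blocks are needed, and no polynomial-time use of a MIP solver succeeds unless the polynomial hierarchy collapses. This general theorem concerns bounds on $\Theta^*$. For separable interdiction we also find a leader decision with the optimal guarantee (Theorem 11).

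Section 2 reviews earlier work and Section 3 defines $L$. Section 4 presents the algorithm. Section 5 proves the lower bounds and the dichotomy. Section 6 gives three applications, and Section 7 concludes.

## 2 Existing Results on Bounds and Complexity of Bilevel MIP

The reformulation of [28] was extended by Yue et al. [26] to problems without relatively complete response. The $\Sigma_2^p$-hardness of bilevel integer programming goes back to Jeroslow [19], and Sugishita and Carvalho [24] prove completeness for general integer variables. Grüne and Wulf [16] and Grüne, Orlin and Wulf [15] obtain completeness for large families of problems at once. These results concern exact solution.

Hardness of approximation at the second level of the hierarchy is known for particular problems [18, 20, 25]. Approximation algorithms are known for structured interdiction models [5, 7, 8], often through a fractional relaxation of the attack. We know of no earlier theorem that identifies one relaxation as optimal across general classes of bilevel programs.

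The model for such a theorem is Raghavendra's result [21] that, under the unique games conjecture, a basic semidefinite relaxation is optimal for every constraint satisfaction problem. A matching universal rounding is given in [22]. Our results are analogues one level higher, with a MIP solver available to the algorithm.

We borrow three techniques.

- Fortnow et al. [12], building on Cai [6], approximate succinct zero-sum games with an NP oracle. Applied to the follower's payoffs, this gives an error proportional to their range, which amounts to relaxing the follower's optimality. Proposition 3 removes that error.
- The doubling of weights in our algorithm is due to Clarkson [9].
- Hiding a solution with a list-decodable code follows Dobzinski and Vondrák [10], who used it for NP-hardness in submodular maximization. Here the hidden solution must also be an exact optimal response of a follower whose objective is unrelated to the leader's.

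## 3 A Revisit of the Single-Level Reformulation

### 3.1 Responses and Partial Reformulations

For a point $p=(x,y,z)$, let $F(p)$ be the objective in (1) and let $G(p)=wy+vz$. Let $\Omega$ be the set of points satisfying the constraints of both levels, with lower-level optimality dropped. We assume the following.

**(A1)** The data are rational, each variable has a finite upper bound among the constraints of its level, and $\Omega\ne\emptyset$.

Let $Z$ be the set of integer vectors within the bounds on $z$. We call its elements *responses*. Define

$$\varphi(x,z')=vz'+\max\{wy:\ Py\le R-Kx-Nz',\ y\ge0\},\qquad \theta(x)=\max_{z'\in Z}\varphi(x,z'),$$

with $\varphi=-\infty$ when the linear program is infeasible. For $p\in\Omega$ put

$$r(p,z')=\varphi(x,z')-G(p),\qquad \Delta(p)=\theta(x)-G(p)\ge 0 .$$

We say that $z'$ *refutes* $p$ if $r(p,z')>0$. A point of $\Omega$ is bilevel feasible exactly when no response refutes it, that is, when $\Delta(p)=0$.

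The enhancement in [28, Proposition 9] requires $y$ to be optimal for the chosen $(x,z)$. It replaces $\Omega$ by

$$\hat\Omega=\{(x,y,z)\in\Omega:\ wy+vz=\varphi(x,z)\},$$

which contains every bilevel feasible point. Our second assumption fixes the unit of error.

**(A2)** $0\le F\le1$ on $\hat\Omega$.

An *instance* is a BiMIP satisfying (A1) and (A2). For $S\subseteq Z$, the enhanced master problem has value

$$LB(S)=\inf\{F(p):\ p\in\hat\Omega,\ r(p,z')\le0\ \ \forall z'\in S\}. \tag{4}$$

Each constraint in (4) is one strong duality block of [28], or one KKT block under relatively complete response. We have $LB(S)\le LB(Z)=\Theta^*$.

A *MIP scheme* is a randomized algorithm that runs in expected polynomial time and may solve, at unit cost, any single-level MIP that it writes down. This is equivalent to having an NP oracle. For decision problems we allow error probability $1/3$. If a MIP scheme decides a $\Sigma_2^p$-hard problem, then $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$. The polynomial hierarchy then collapses, by the relativized form of the implication $\mathrm{NP}\subseteq\mathrm{BPP}\Rightarrow\mathrm{PH}=\mathrm{BPP}$ [27].

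### 3.2 The Lagrangian Bound

All distributions below have finite support. Call a distribution $D$ on $\hat\Omega$ *admissible* if

$$\mathbb E_{p\sim D}\,r(p,z')\le0\qquad\forall z'\in Z, \tag{5}$$

where the expectation may be $-\infty$. Define

$$L=\inf\{\mathbb E_D F:\ D\text{ admissible}\}.$$

A point mass at a bilevel feasible point is admissible, so $0\le L\le\Theta^*$.

**Remarks:**

(i) Under relatively complete response, $\hat\Omega$ is compact and $r(\cdot,z')$ is continuous for each feasible $z'$. The minimax theorem then identifies $L$ with the Lagrangian dual of (4) for $S=Z$. This explains the name, and we do not use it in the proofs.

(ii) Condition (5) is the no-regret condition of learning in games; see for example [3].

**Example 1.** Let $x,z\in\{0,1\}$ and $F=G=y$, with lower-level constraints $0\le y\le1$, $y\le x+z$ and $y\le2-x-z$. Then $\varphi(x,z)$ is $1$ if $x\neq z$ and $0$ otherwise. Hence $LB(\emptyset)=0$, $L=1/2$ and $\Theta^*=1$. Two responses solve this instance. Section 5 shows that for the average of many copies, any fixed improvement on $1/2$ takes exponentially many. □

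Both halves of the paper use the following operation. Given $D$ and $\lambda\in[0,1]$, draw $(x,y,z)$ from $D$ and, with probability $\lambda$, replace $(y,z)$ by a fixed optimal lower-level solution for $x$. Denote the resulting distribution on $\hat\Omega$ by $D^\lambda$.

**Proposition 1.** *We have $\mathbb E_{D^\lambda}F\le\mathbb E_DF+\lambda$ and, for every $z'\in Z$,*

$$\mathbb E_{D^\lambda}\,r(p,z')=\mathbb E_D\,r(p,z')-\lambda\,\mathbb E_D\Delta .$$

*Proof.* The inequality follows from (A2). The law of $x$ is unchanged, so $\mathbb E\,\varphi(x,z')$ is unchanged. A replacement raises $G(p)$ by exactly $\Delta(p)$. □

## 4 Reaching the Lagrangian Bound by A Decomposition Algorithm

### 4.1 From Few Refutations to An Admissible Distribution

Fix $\epsilon$ with $1/\epsilon$ a positive integer. A *target* is a number $\alpha\in\{0,\epsilon,2\epsilon,\dots,1\}$.

**Lemma 2.** *One can compute positive integers $s_0\le s$, polynomial in the input size and $\log(1/\epsilon)$, such that $|Z|\le2^s$ and the following hold. Call a point of $\hat\Omega$ short if it is rational with encoding length less than $s_0$.*

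1. *Let $\alpha$ be a target and $S\subseteq Z$. If some $p\in\hat\Omega$ with $F(p)\le\alpha$ is refuted by no member of $S$, then there is a short such point.*
2. *Every short point has $\Delta(p)=0$ or $2^{-s}\le\Delta(p)<2^s$.*

*Proof.* The dual polyhedron $\Pi=\{\pi\ge0:P^t\pi\ge w^t\}$ is pointed, and it is nonempty by (A1). By linear programming duality, $r(p,z')\le0$ holds if and only if

$$G(p)\ge vz'+\pi^t(R-Kx-Nz')\quad\text{for some vertex }\pi\text{ of }\Pi,$$

or

$$\pi^t(R-Kx-Nz')<0\quad\text{for some extreme ray }\pi\text{ of }\Pi .$$

Vertices and suitably scaled extreme rays have polynomial encoding length.

Let $p=(x,y,z)$ be as in part 1, and fix its integer coordinates. For each $z'\in S\cup\{z\}$, choose one inequality of the above kind that $p$ satisfies. Add the constraints of $\Omega$ and $F\le\alpha$. Every solution of this system has the required properties, where the inequality for $z'=z$ ensures membership in $\hat\Omega$.

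Insert a common slack variable in $[0,1]$ into the strict inequalities and maximize it. The maximum is positive and is attained at a vertex. The encoding length of a vertex is polynomial in the dimension and in the length of the longest inequality, whatever the number of inequalities [23, Theorem 10.2]. This gives $s_0$, independent of $S$.

For a short point, $\theta(x)$ is the value of a linear program of polynomial size, obtained by fixing an optimal response. So $\Delta(p)$ is a rational number of polynomial length, which gives $s$. □

Put $\bar l=18s^2/\epsilon$. The next result converts a count of refutations into the exact inequalities (5), with no assumption on the size of the follower's payoffs.

**Proposition 3.** *Let $p^1,\dots,p^{\bar l}$ be short points with $F(p^l)\le\alpha$. If no response refutes more than $3s$ terms of this sequence, then $L\le\alpha+\epsilon$.*

*Proof.* Sort the terms into groups. One group has $\Delta=0$, and the others have $2^j\le\Delta<2^{j+1}$ for $-s\le j<s$. There are $2s+1\le3s$ groups, so one has at least $6s/\epsilon$ terms. Let $D$ be uniform on those terms.

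If this is the group with $\Delta=0$, then $D$ is admissible and $L\le\alpha$. Otherwise, fix $z'\in Z$. It refutes $p\sim D$ with probability at most $\epsilon/2$. When it does, $r(p,z')\le\Delta(p)<2^{j+1}$. When it does not, $r(p,z')\le0$. Hence

$$\mathbb E_D\,r(p,z')\le\epsilon2^j\le\epsilon\,\mathbb E_D\Delta .$$

By Proposition 1, $D^\epsilon$ is admissible and $\mathbb E_{D^\epsilon}F\le\alpha+\epsilon$. □

### 4.2 The Algorithm and Its Complexity

Let $\delta\in(0,1)$ be the allowed failure probability. Set

$$\eta=s/\bar l,\qquad \kappa=\left\lceil\frac1\eta\Big(s+\ln\frac{2\bar l}{\epsilon\delta}\Big)\right\rceil .$$

---

**Randomized Column-and-Constraint Generation for a Target $\alpha$**

1. Set $l=0$.
2. Give each $z\in Z$ the weight $2^{\nu(z)}$, where $\nu(z)$ is the number of points among $p^1,\dots,p^l$ that $z$ refutes. Draw $\kappa$ responses independently, with probabilities proportional to the weights. Let $S$ be the set of draws.
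3. Search for a short point $p$ with $F(p)\le\alpha$ that no member of $S$ refutes. If there is none, return $S$.
4. Set $p^{l+1}=p$ and $l=l+1$. If $l=\bar l$, stop without output. Otherwise go to Step 2.

---

To implement Step 2 we use a theorem of Bellare, Goldreich and Petrank [2]. For every NP relation there is a randomized polynomial-time algorithm with an NP oracle that, on any input having a witness, succeeds with probability at least a positive constant. Conditional on success, it returns a uniformly random witness.

**Theorem 4.** *There is a MIP scheme that, given an instance, $\epsilon$ and $\delta$, returns a number $\alpha$ and a set $S$ of at most $\kappa$ responses with*

$$\alpha\le LB(S)\le\Theta^* .$$

*With probability at least $1-\delta$, it has $\alpha\ge L-2\epsilon$. Its expected time is polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$.*

*Proof.* Run the procedure for every target. Output the largest target for which a set is returned, together with that set. If none is returned, output $\alpha=0$ and $S=\emptyset$. Lemma 2(1) and (A2) give $LB(S)\ge\alpha$ in all cases.

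*Implementation.* Refutation and membership in $\hat\Omega$ can be checked by linear programming. So Step 3 is an NP search problem and takes one MIP call. For Step 2, consider the pairs $(z,\xi)\in Z\times\{0,1\}^l$ with $\xi_i=0$ whenever $z$ does not refute $p^i$. They are recognized in polynomial time, and each $z$ occurs in exactly $2^{\nu(z)}$ of them. Sampling such a pair uniformly by [2] gives one draw.

*Guarantee.* Call an iteration *bad* if some short point is refuted by more than a fraction $\eta$ of the total weight, but by no draw. There are at most $2^s$ short points. Given the past, an iteration is therefore bad with probability at most

$$2^se^{-\eta\kappa}\le\frac{\epsilon\delta}{2\bar l}.$$

There are at most $2\bar l/\epsilon$ iterations over all targets. With probability at least $1-\delta$ none is bad, and we assume this from now on.

Suppose that the run for a target $\alpha$ stops without output. Each iteration multiplies the total weight by at most $1+\eta$. So at the end, for every $z$,

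$$2^{\nu(z)}\le|Z|(1+\eta)^{\bar l}\le2^se^s\le2^{3s}.$$

Proposition 3 gives $L\le\alpha+\epsilon$. Thus every target smaller than $L-\epsilon$ returns a set. The largest such target is at least $L-2\epsilon$. If there is no such target, then $L\le\epsilon$ and any output suffices. □

**Remark:** The dependence on $1/\epsilon$ cannot be made polylogarithmic unless the hierarchy collapses. Given a formula $\Phi(x,z)$ in conjunctive normal form, take $F=G=y\in[0,1]$ and bound $y$ by the number of true literals in each clause. If $\exists x\,\forall z\,\neg\Phi(x,z)$, then $\Theta^*=0$. Otherwise every $x$ has a response with $\varphi=1$, and so $L\ge1/|Z|$.

## 5 Duality Gaps and Computational Complexity

We use two operations on instances.

**Averaging.** The instance $I^T$ consists of $T$ independent copies of $I$, with each objective averaged over the copies. It satisfies (A1) and (A2), and $\Theta^*(I^T)=\Theta^*(I)$.

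**Side constraints.** We add lower-level linear constraints that involve only lower-level integer variables. They may use new binary lower-level variables, which appear in no other constraint and in neither objective. The result is an instance whenever its set $\Omega$ is nonempty.

### 5.1 An Exponential Bound on the Number of Blocks

**Lemma 5.** *Suppose $L<\alpha<\Theta^*$. There are a power of two $m$, points $p^i=(x^i,y^i,z^i)\in\hat\Omega$ for $i\in[m]$, rational numbers $c>0$ and $\gamma\in(0,1]$, and a table $\rho:[m]\times Z\to\mathbb Q\cap[-1,1]$ such that, for all $i\in[m]$ and $z\in Z$,*

$$\frac1m\sum_{j}F(p^j)<\alpha,\qquad \rho(i,z)\ge c\,r(p^i,z),\qquad \frac1m\sum_j\rho(j,z)\le-\gamma . \tag{6}$$

*Proof.* Take an admissible $D$ with $\mathbb E_DF<\alpha$. Some point in its support has $F<\Theta^*$, so $\mathbb E_D\Delta>0$. By Proposition 1, for small $\lambda>0$ the distribution $D^\lambda$ has $\mathbb EF<\alpha$ and $\mathbb E\,r(p,z)<0$ for every $z$.

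In the finite table of values $r(p,z)$ on its support, replace $-\infty$ by a number so negative that all these expectations remain negative. The finitely many strict inequalities survive two small changes: rounding the table up to rationals, and moving the probabilities to multiples of $1/m$ for a large power of two $m$. List the points with multiplicity and scale the table into $[-1,1]$. □

**Theorem 6.** *Suppose $L(I)<\alpha<\Theta^*(I)$. There is $\gamma>0$ such that, for all large $T$, every set $S$ of responses of $I^T$ with $LB(S)\ge\alpha$ has $|S|\ge\frac12e^{\gamma^2T/2}$.*

*Proof.* Apply Lemma 5 and draw $i_1,\dots,i_T$ independently and uniformly from $[m]$. The point $p=(p^{i_1},\dots,p^{i_T})$ lies in the set $\hat\Omega$ of $I^T$. For large $T$, it has $F(p)<\alpha$ with probability at least $1/2$.

A fixed response $(z_1,\dots,z_T)$ refutes $p$ only if $\sum_t\rho(i_t,z_t)>0$. By (6) and Hoeffding's inequality, this has probability at most $e^{-\gamma^2T/2}$. The set $S$ must refute every such $p$ with $F(p)<\alpha$, so the union bound gives the claim. □

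### 5.2 From A Duality Gap to A Hardness Gap

The instance $I^T$ can of course be solved copy by copy. We now use side constraints to defeat every algorithm. Fix $I$, $\alpha$ and the data of Lemma 5. They are constants of the construction.

Given $k\ge1$, let $q$ be the least power of two greater than $36km/\gamma^4$. Let $\mathbb F$ be the field with $q$ elements. Fix a map $\sigma:\mathbb F\to[m]$ that takes each value $q/m$ times. Set $T=q^3$ and index the copies by $t=(e,a_1,a_0)\in\mathbb F^3$.

Read $u\in\{0,1\}^k$ as the coefficients of a polynomial of degree less than $k$ over $\mathbb F$, and put

$$i_u(t)=\sigma\big(a_1u(e)+a_0\big).$$

Let $p[u]=(p^{i_u(t)})_t$, a point of $I^T$. Write $x[u]$ and $z[u]$ for its leader and response parts. For $z=(z_t)_t\in Z^T$ define

$$\mathrm{sc}(u,z)=\frac1T\sum_t\rho\big(i_u(t),z_t\big),\qquad \mathrm{List}(z)=\{u:\ \mathrm{sc}(u,z)>0\}.$$

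By (6),

$$z\text{ refutes }p[u]\quad\Longrightarrow\quad u\in\mathrm{List}(z). \tag{7}$$

We use the list decoding theorem of Guruswami and Sudan [17]. Suppose we are given $n$ distinct pairs in $\mathbb F^2$, whose first coordinates may repeat, and an integer $\tau>\sqrt{kn}$. Then all polynomials of degree at most $k$ passing through at least $\tau$ of the pairs can be listed deterministically, in time polynomial in $n$, $k$ and $q$.

**Lemma 7.** *The following hold.*

1. *$F(p[u])<\alpha$ for every $u$.*
2. *$\mathrm{List}(z[u])\subseteq\{u\}$ for every $u$.*
3. *$\mathrm{List}(z)$ can be computed from $z$ in time polynomial in $k$.*

*Proof.* If $(a_1,a_0)$ is uniform on $\mathbb F^2$, the random variables $\sigma(a_1\zeta+a_0)$, $\zeta\in\mathbb F$, are uniform on $[m]$ and pairwise independent. In particular, each $i\in[m]$ occurs $T/m$ times among the $i_u(t)$. With (6), this proves part 1.

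For part 2, let $u'\ne u$. For each $e$ with $u'(e)\ne u(e)$, the pair $(i_{u'}(t),i_u(t))$ is uniform on $[m]^2$ as $(a_1,a_0)$ varies. For such $e$, the mean of $\rho(i_{u'}(t),z^{i_u(t)})$ is at most $-\gamma$. Fewer than $k$ values of $e$ remain. Hence

$$\mathrm{sc}(u',z[u])\le-\gamma+2k/q<0 .$$

For part 3, compute for all $e,\zeta\in\mathbb F$

$$Q_e(\zeta)=\mathbb E_{a_1,a_0}\ \rho\big(\sigma(a_1\zeta+a_0),\,z_{(e,a_1,a_0)}\big),\qquad Y_e=\{\zeta:\ Q_e(\zeta)>-\gamma/2\}.$$

We claim that $|Y_e|<4m/\gamma^2$. This is the usual second moment argument for hashing. Suppose $Y_e\neq\emptyset$. Let $V_i$ be the fraction of $\zeta\in Y_e$ with $\sigma(a_1\zeta+a_0)=i$. It has mean $1/m$ and variance at most $1/(m|Y_e|)$. The last inequality of (6) holds for every response, so it applies to $z_{(e,a_1,a_0)}$ for each $(a_1,a_0)$. Therefore

$$-\frac\gamma2<\frac1{|Y_e|}\sum_{\zeta\in Y_e}Q_e(\zeta)=\mathbb E\sum_iV_i\,\rho\big(i,z_{(e,a_1,a_0)}\big)\le-\gamma+\sum_i\mathbb E\Big|V_i-\frac1m\Big|\le-\gamma+\sqrt{\frac m{|Y_e|}},$$

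which proves the claim.

Now $\mathrm{sc}(u,z)$ is the mean of $Q_e(u(e))$ over $e$, and $Q_e\le1$. If $\mathrm{sc}(u,z)>0$, then $u(e)\in Y_e$ for more than a fraction $\gamma/(2+\gamma)\ge\gamma/3$ of all $e$. So $u$ passes through at least $\lceil\gamma q/3\rceil$ of the pairs $(e,\zeta)$ with $\zeta\in Y_e$. There are at most $4mq/\gamma^2$ such pairs, and the choice of $q$ gives

$$\gamma q/3>\sqrt{4kmq/\gamma^2}.$$

List the candidate polynomials by [17]. Keep those that come from $\{0,1\}^k$ and have positive score. □

**Theorem 8.** *Fix an instance $I$ and a number $\alpha$ with $L(I)<\alpha<\Theta^*(I)$. There is a polynomial-time map from sentences $\exists u\,\forall\omega\,\neg\Phi(u,\omega)$, with $\Phi$ a Boolean formula, to instances $I'$ with the following properties. Each $I'$ is obtained from some $I^T$ by side constraints, and*

$$\Theta^*(I')<\alpha\ \text{ if the sentence is true},\qquad \Theta^*(I')=\Theta^*(I)\ \text{ if it is false}.$$

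*Proof.* Let $u$ have $k$ bits. Call $u$ *rejected* if $\Phi(u,\omega)$ holds for some $\omega$. Call $z\in Z^T$ *allowed* if every $u\in\mathrm{List}(z)$ with $z\ne z[u]$ is rejected.

By Lemma 7(3), being allowed is an NP property: the verifier computes the list and checks one $\omega$ for each relevant $u$. Write the binary expansion of $z$ and the gates of the verifying circuit as linear constraints in $z$ and new binary variables. This system has polynomial size, and it can be completed exactly when $z$ is allowed. Add it to $I^T$ to obtain $I'$.

Suppose the sentence is false. Then every $u$ is rejected and every $z$ is allowed. The bilevel feasible set of $I'$ projects onto that of $I^T$, so $\Theta^*(I')=\Theta^*(I)$.

Suppose it is true, and let $u$ not be rejected. By Lemma 7(2), $z[u]$ is allowed. So $p[u]$ extends to a point satisfying all constraints of $I'$. We check that the follower cannot improve on it at $x[u]$.

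- The response $z[u]$ does not refute $p[u]$, because every $p^i$ lies in $\hat\Omega$.
- If $z\ne z[u]$ is allowed, then $u\notin\mathrm{List}(z)$. By (7), $z$ does not refute $p[u]$.

The extended point is therefore bilevel feasible, and Lemma 7(1) gives $\Theta^*(I')<\alpha$. In both cases the set $\Omega$ of $I'$ is nonempty, so $I'$ is an instance. □

The enhancement of [28] is essential in the first of these two checks. Side constraints cannot stop the follower from reoptimizing its continuous variables.

### 5.3 The Dichotomy

Call a class $\mathcal C$ of instances *closed* if it contains every instance obtained from one of its members by averaging or by side constraints. Its *gap curve* is

$$\ell(\beta)=\inf\{L(I):\ I\in\mathcal C,\ \Theta^*(I)\ge\beta\}.$$

For rationals $0\le\alpha<\beta\le1$, let $\mathrm{Gap}(\alpha,\beta)$ be the problem of distinguishing $\Theta^*\le\alpha$ from $\Theta^*\ge\beta$ for instances in $\mathcal C$.

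**Theorem 9.** *Let $\mathcal C$ be closed, and fix rationals $0\le\alpha<\beta\le1$.*

1. *If $\alpha<\ell(\beta)$, a MIP scheme decides $\mathrm{Gap}(\alpha,\beta)$. Every member of $\mathcal C$ with $\Theta^*\ge\beta$ has a polynomial-size set $S$ with $LB(S)>\alpha$.*
2. *If $\alpha>\ell(\beta)$, then $\mathrm{Gap}(\alpha,\beta)$ is $\Sigma_2^p$-hard. For all large $T$, some member with $O(T)$ variables and $\Theta^*\ge\beta$ needs $e^{\Omega(T)}$ responses to reach $LB(S)\ge\alpha$.*

*Proof.* For part 1, fix $\epsilon$ with $\alpha+2\epsilon<\ell(\beta)$ and apply Theorem 4 with $\delta=1/3$. If $\Theta^*\le\alpha$, the returned bound is at most $\alpha$. If $\Theta^*\ge\beta$, then $L\ge\ell(\beta)$, and the returned bound exceeds $\alpha$ with probability at least $2/3$. The accompanying set has polynomial size.

For part 2, some $I\in\mathcal C$ has $L(I)<\alpha<\beta\le\Theta^*(I)$. Apply Theorems 8 and 6. The instances they produce lie in $\mathcal C$. □

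**Remarks:**

(i) The statements about the number of responses need no complexity assumption. The hardness statement also covers every single-level MIP reformulation constructed in polynomial time, whatever its form.

(ii) The theorem is a worst-case statement about a class, and it leaves the boundary case $\alpha=\ell(\beta)$ open. It does not apply to classes with a fixed combinatorial follower, such as a single knapsack, because these are not closed.

## 6 Three Applications

### 6.1 Pure Integer Followers

Suppose $n_c=0$, and let the lower level have $n_1$ constraints. Define

$$d_i=\min_{p\in\Omega}(R-Kx)_i,\qquad \theta_0=\max\{vz:\ z\in Z,\ Nz\le d\},\qquad H=\min\{F(p):\ p\in\Omega,\ vz\ge\theta_0\},$$

with $\theta_0=-\infty$ if no response qualifies. Computing $H$ takes $n_1+2$ MIPs. It is the value of the high point problem with one cut, which comes from the best response that is always feasible. Cuts of this kind are used by Fischetti et al. [11].

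**Corollary 10.** *Let $\mathcal C$ be a closed class with $n_c=0$. Then*

$$\ell(\beta)=\inf\{H(I):\ I\in\mathcal C,\ \Theta^*(I)\ge\beta\}.$$

*In particular, the test $H>\alpha$ decides $\mathrm{Gap}(\alpha,\beta)$ whenever $\alpha<\ell(\beta)$.*

*Proof.* We have $H=LB(S)$ for a set with $|S|\le1$, so $H\le\Theta^*$.

Next we show $L\le H$. Let $p$ attain $H$. For each $i$, take a bilevel feasible point $p^i$ whose leader part attains $d_i$. Then $G(p^i)\ge\theta_0$. Put mass $1-\lambda$ on $p$ and spread the mass $\lambda>0$ evenly over the $p^i$. A response with $Nz\le d$ refutes none of these points. Any other response is infeasible at some $p^i$, so its expectation in (5) is $-\infty$. The distribution is therefore admissible, and $L\le H+\lambda$. Let $\lambda\to0$.

Finally, let $I\in\mathcal C$ have $\Theta^*(I)\ge\beta$. If $L(I)=\Theta^*(I)$, then $H(I)=L(I)$. Otherwise, for each $\alpha\in(L(I),\Theta^*(I))$, Theorem 6 gives $H(I^T)<\alpha$ for large $T$. Hence the two infima agree. □

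On a closed pure integer class, polynomially many further iterations therefore cannot move the worst-case threshold reached by one cut. Example 2 below shows that continuous variables change this. The contrast is consistent with the experiments in [28], although those concern random instances.

### 6.2 Separable Interdiction

A *library* $\mathcal B$ is any set of rational matrices with entries in $[0,1]$. The class $\mathcal C(\mathcal B)$ consists of the problems

$$\Theta^*=\min_x\ \max_{z\in\mathcal A}\ \frac1T\sum_{t=1}^Tc_t(x_t,z_t),\qquad c_1,\dots,c_T\in\mathcal B .$$

The matrices are part of the input. The leader freely chooses a row $x_t$ of each matrix, and the follower chooses columns $z_t$. The set $\mathcal A$ is any nonempty set described by side constraints. Attack costs can be included in the rows.

To write this as a BiMIP, use binary indicators $x_{ti},z_{tj}$ and continuous variables $y_t\in[0,1]$ with

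$$y_t\le c_t(i,j)+2-x_{ti}-z_{tj}\quad\text{for all }i,j,$$

and let $F=G$ be the mean of the $y_t$. The class is closed, and the leader's cost at $x$ is $\theta(x)$.

**Theorem 11.** *There is one deterministic MIP scheme that, for every library $\mathcal B$ and every instance of $\mathcal C(\mathcal B)$, returns a decision $x^*$ such that*

$$\theta(x^*)\le\beta\quad\text{for every }\beta\text{ with }\Theta^*<\ell(\beta).$$

*If $\ell(\beta)<\alpha<\beta$ with $\alpha,\beta$ rational, then no MIP scheme finds an $x$ with $\theta(x)<\beta$ on all members with $\Theta^*\le\alpha$, unless the polynomial hierarchy collapses.*

*Proof.* The second statement follows from Theorem 9, since one MIP evaluates $\theta(x)$.

For distributions $\mu_t$ on the rows, write $\bar c_t(j)=\sum_i\mu_t(i)c_t(i,j)$. We have

$$L=\min_\mu\ \max_{z\in\mathcal A}\ \frac1T\sum_t\bar c_t(z_t). \tag{8}$$

Indeed, an admissible distribution has $\mathbb EF=\mathbb EG\ge\mathbb E\,\varphi(x,z)$ for every $z\in\mathcal A$. Taking $\mu$ to be its marginals gives "$\ge$". For "$\le$", draw $x$ from the product of the $\mu_t$ and pair it with a fixed maximizer $z$.

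Problem (8) is a linear program whose separation problem is a MIP. The ellipsoid method solves it exactly with polynomially many MIP calls [13]. Fix an optimal $\mu$. For $\lambda\ge0$ put

$$B(x,\lambda)=\lambda L+\frac1T\sum_t\max_j\big(c_t(x_t,j)-\lambda\bar c_t(j)\big).$$

By (8), $B(x,\lambda)\ge\theta(x)\ge0$. The scheme returns a minimizer $x^*$ of $B$ over $(x,\lambda)$, with value $B^*$.

This minimization takes polynomial time. For fixed $\lambda$, it separates over $t$. For fixed $x$, the function is convex, piecewise linear and bounded below in $\lambda$. So it is minimized at $0$ or where two lines $c_t(i,j)-\lambda\bar c_t(j)$ with the same $t$ and $i$ cross. There are polynomially many such values of $\lambda$.

It remains to show that $B^*>\beta$ implies $\ell(\beta)\le L$, since $L\le\Theta^*$. Build $I'\in\mathcal C(\mathcal B)$ from $n$ copies of each $c_t$. Its only side constraint says that the mean of $\bar c$ over the $nT$ chosen columns is at most $L$. This constraint is satisfiable by (8), and $L(I')\le L$ by (8) applied to $I'$.

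For any leader decision in $I'$, the follower solves a multiple-choice knapsack problem. By duality, its linear relaxation has value at least

$$\min_{\lambda\ge0}\Big[\lambda L+\frac1T\sum_t\min_i\max_j\big(c_t(i,j)-\lambda\bar c_t(j)\big)\Big]=B^* .$$

An optimal vertex is fractional in at most one matrix. Choosing there a column of least $\bar c$ preserves feasibility and loses at most $1/(nT)$. So $\Theta^*(I')\ge B^*-1/(nT)\ge\beta$ for large $n$. Thus $\ell(\beta)\le L(I')\le L$. □

**Example 2.** Let $\mathcal B$ consist of all rational two-row matrices with entries in $[0,1]$. Taking $\lambda=2$ and the more likely row of each $\mu_t$ gives $B^*\le2L$. Example 1, scaled by a rational $\beta\in(0,1]$, then shows that $\ell(\beta)=\beta/2$.

No fixed number of responses attains this whole curve. For an integer $n\geq 2$, take $T=n$ and binary $x_t,z_t$, with

$$c_t(x_t,z_t)=\tfrac12\big(x_t/n+z_t(1-x_t)\big),\qquad \sum_tz_t\le1 .$$

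Then $\Theta^*=1/(2n)$. Given $k$ responses, set $x_t=1$ on the at most $k$ coordinates used by the feasible ones, and take $z=0$. None of the $k$ responses refutes this point. So $LB(S)\le k/(2n^2)=(k/n)\Theta^*$. □

### 6.3 Pricing

Our last class has a continuous leader and is not zero-sum. The leader sets unit prices $x_j\in[0,1]$ on items with quantities $d_j>0$. The follower chooses $z$ from a nonempty bounded set described by linear constraints on integer variables alone. It maximizes $vz-\sum_jd_jx_jz_j$, where the priced coordinates $z_j$ are binary and further unpriced coordinates are allowed. We require $\sum_jd_jz_j\le1$ for every feasible $z$. The leader maximizes the revenue $\sum_jd_jx_jz_j$.

This is a BiMIP with $y_j\in[0,1]$, $y_j\ge x_j+z_j-1$, $G=vz-\sum_jd_jy_j$ and $F=1-\sum_jd_jy_j$. On $\hat\Omega$ we have $y_j=x_jz_j$. The class is closed.

Exact pricing problems are known to be $\Sigma_2^p$-hard [14], and a uniform price gives a logarithmic approximation [1, 4]. The integral estimate and the harmonic valuations below come from that analysis of uniform prices. Theorem 9 shows that a MIP solver cannot improve the resulting curve. Let

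$$\psi(\tau)=\tau\big(1+\ln(1/\tau)\big).$$

**Corollary 12.** *Fix rationals $0<\tau<\tau'\le1$. In this pricing class, distinguishing optimal revenue at least $\tau'$ from optimal revenue at most $\tau$ is possible for a MIP scheme if $\tau'>\psi(\tau)$. It is $\Sigma_2^p$-hard if $\tau'<\psi(\tau)$.*

*Proof.* By Theorem 9, it suffices to show that $\ell(1-\tau)=1-\psi(\tau)$.

Suppose the optimal revenue is at most $\tau$. Let $U(a)$ be the follower's optimal value when every price equals $a$. For almost every $a$, the quantity bought is $-U'(a)$, and it is at most $\min(1,\tau/a)$. Hence

$$U(0)-U(1)\le\int_0^1\min(1,\tau/a)\,da=\psi(\tau).$$

A response that is optimal when all prices equal $1$ earns at least $U(1)$ at every $x$. So an admissible distribution has $\mathbb EG\ge U(1)$. Since $vz\le U(0)$, its expected revenue $\mathbb E[vz-G]$ is at most $\psi(\tau)$. Thus $L\ge1-\psi(\tau)$.

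For the converse, take $M$ groups of $n$ items, each item of quantity $1/n$. Add unpriced binary variables $z'_1,\dots,z'_n$ with $\sum_lz'_l=\sum_jz_j$. Give $z'_l$ the value $a_l/n$, where $a_l=\min(1,\tau n/l)$, and give the items value zero.

Suppose an optimal response buys $i\ge1$ items. Then $z'_l=1$ for some $l\ge i$. Dropping this variable together with one item cannot help the follower, so each item bought has price at most $a_l\le\tau n/i$. The optimal revenue is therefore at most $\tau$.

Let $V=\frac1n\sum_la_l$ and take $M\ge1/V$. Choose a group uniformly at random. Price its items at $V-1/M$ and all others at $1$, and let the follower buy that whole group. Then $G=1/M$.

Each item has expected price at least $1-1/M$, and $a_l\le1$. So every fixed response earns at most $1/M$ in expectation, and the distribution is admissible. Its revenue is $V-1/M$, which tends to $\psi(\tau)$ as $n,M\to\infty$. □

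## 7 Conclusions

For bounded optimistic BiMIP, polynomially many blocks of the reformulation of [28] reach its Lagrangian bound, up to any fixed fraction of the range of the leader's objective. On every closed class, no MIP scheme has a better threshold unless the polynomial hierarchy collapses. Determining what a MIP solver can certify on such a class thus reduces to computing a duality gap, and a single small instance with a gap proves a hardness result.

Several questions remain. The general algorithm uses exact sampling and large polynomials, and we have not tested a practical version. Outside separable interdiction, we have no general method that turns the bound into a leader decision of matching quality. Upper-level constraints on $(y,z)$ are not covered, because the replacement in Proposition 1 can violate them. Pessimistic formulations and classes that are not closed under side constraints also remain to be classified.
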